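# Generative Modeling with Convex Potentials Can Require Semidefinite Programs of Size $\exp(\Omega(d^{1/4}))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models based on optimal transport, including the parabolic Monge–Ampère scheme of Deb and Liang, sample by applying the gradient of a convex potential to Gaussian noise. We prove that convexity can be very expensive for simple non-log-concave targets. Our target on $\mathbb R^d$ is a Markov random field of bounded degree, generated exactly by a bi-Lipschitz map that takes $O(d)$ operations. Yet no potential given by a semidefinite program of size $\exp(cd^{1/4})$ generates it appreciably better than a constant map does. The bound is unconditional. It covers input convex networks with arbitrary depth, weights and convex activations, as well as spectral and optimization layers.

The main tool is a new approximation theorem. After slight smoothing, every bounded positive semidefinite $r\times r$ matrix function on the discrete cube is within $\zeta$ of a sum of squares of degree $O(\log^4(r/\zeta))$. As a second application, semidefinite relaxations of Max-3XOR in $n$ variables need size $\exp(\Omega(n^{1/4}))$ to beat the trivial approximation ratio.

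## 1 Introduction

By Brenier's theorem [6], every distribution $\mu$ with finite second moment is the image of the standard Gaussian $\nu$ under the gradient of a convex function $\psi$. This suggests a universal one-step sampler: learn $\psi$, draw $Y\sim\nu$, and return $\nabla\psi(Y)$. There are two main ways to keep $\psi$ convex during learning.

(i) *Convexity by construction.* One searches over an architecture whose members are all convex. Examples are input convex neural networks (ICNNs) [2, 20, 24] and their extensions by conic layers [23].

(ii) *Convexity by dynamics.* Deb and Liang [9] refine $\psi$ by small steps of a parabolic Monge–Ampère equation. Under regularity assumptions on the iterates, they bound the number of steps without assuming that $\mu$ is log-concave.

A bound on the number of steps does not control the size of the potential. In [9] the computational graph grows exponentially with the number of steps, and the experiments compress it by distillation. The authors ask whether structure in the target, such as a sparse Markov random field, can be exploited in high dimension. Behind this lies a more basic question: *does a structured target with a small generator also have a small convex generator?*

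In this paper, we give a negative answer for potentials expressed by conic programs with the usual linear, second-order, semidefinite, exponential and power cones. Our main result, Theorem 5.1, reads informally as follows.

> For every $\delta>0$ there are nearly isotropic Markov random fields $\mu$ on $\mathbb R^d$, of bounded degree and with a dimension-free log-Sobolev constant, such that every potential represented by a conic program of size at most $\exp(c_\delta d^{1/4})$ satisfies
> $$W_2^2(\nabla\psi\#\nu,\mu)\ge(1-\delta)d .$$

For comparison, the zero map has error at most $(1+\delta)d$, and a triangular map of size $O(d)$ has error zero.

The proof has two parts. First, we build a random vector $X$ in which any $K=\Omega(d)$ coordinates are independent standard Gaussians, and we show that every successful convex generator is much larger on $X$ than on $Y$. Second, we show that small semidefinite programs cannot behave this way. The second part rests on Jensen's inequality for matrices,
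$$(P_tS)^2\preceq P_t(S^2),$$
where $P_t$ is the heat semigroup. It lets us subtract a smooth square from a positive matrix function while keeping the remainder positive. An entropy argument shows that the square can capture half of the mass, so repeating the step gives exponential accuracy.

Earlier size bounds for convex architectures concern polyhedral or nearly polyhedral models. Hertrich and Loho [18] bound piecewise linear ICNNs through extension complexity. Hertrich and Stargalla [19] separate them from general networks for exact representation. Fawzi [11] and Song and Parrilo [29] show that linear programs and products of small semidefinite cones approximate a large semidefinite cone poorly. These results do not apply once one large semidefinite constraint is allowed.

For unrestricted semidefinite programs, the closest work is by Lee, Raghavendra and Steurer [22]. Their bounds are stretched-exponential for exact representation, but quasi-polynomial for constant approximation gaps. Our method gives a stretched-exponential bound with an essentially maximal gap. Our result also bears on a question of Balakrishnan [4], who asks whether a suboptimal transport map can be provably easier to compute than the optimal one.

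### 1.1 Organization

Section 2 defines the class of potentials and the target. Section 3 develops the approximation by sums of squares. Section 4 turns it into a comparison theorem for convex functions. Section 5 contains the lower bounds for generative modeling and for constraint satisfaction. The key lemma is proved in the main text, and the other proofs are in the Appendix.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|V\|_p=(\mathbb E|V|^p)^{1/p}$, and $\odot$ for the coordinatewise product. The symmetric $r\times r$ matrices are denoted by $\mathbb S^r$. Push-forward, Wasserstein distance and relative entropy are written $\#$, $W_2$ and $KL$. A random vector is a *$K$-wise copy* of a product measure if every set of at most $K$ of its coordinates has the same law as under that measure.

The cube $\{\pm1\}^N$ carries the uniform measure, and degree refers to the multilinear expansion. Let $\partial_iq(x)=\frac12(q(x)-q(x^{(i)}))$, where $x^{(i)}$ is $x$ with its $i$-th sign flipped. The semigroup $P_t=\exp(-t\sum_i\partial_i)$ multiplies the part of degree $j$ by $e^{-tj}$. Equivalently, $P_tq(x)=\mathbb E\,q(x\odot\omega)$, where the $\omega_i$ are independent signs of mean $e^{-t}$.

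## 2 Convex Potentials and Their Lifts

We measure a potential by the size of a convex program that computes it.

**Definition 2.1 (Lift).** A function $\psi:\mathbb R^d\to(-\infty,\infty]$ has a *lift of size $r$* if
$$\psi(y)=\inf\{\ell(y,z):(y,z)\in\mathcal S\},\qquad \mathcal S=\{u\in\mathcal L:\ A(u)\succeq0,\ B_v(u)\in\mathcal C_v\text{ for }v=1,\dots,r\}.$$
Here $\mathcal L$ is an affine subspace of some $\mathbb R^{d+p}$. The maps $\ell$, $A$ and $B_v$ are affine, with values in $\mathbb R$, $\mathbb S^r$ and $\mathbb R^3$ respectively. The $\mathcal C_v\subseteq\mathbb R^3$ are arbitrary convex sets.

Such a function is convex. We do not restrict the coefficients, the number of auxiliary variables, or the number of linear equations. Several semidefinite constraints count as one block-diagonal constraint.

**Example 2.1 (Input convex networks).** An ICNN computes $z_v=\sigma_v(a_v)$ for $v=1,\dots,r$, where each $\sigma_v$ is convex and nondecreasing. Each $a_v$, and the output, is an affine function of $y$ plus a nonnegative combination of earlier neurons. Relax each equation to the planar convex constraint $z_v\ge\sigma_v(a_v)$. By induction, the output is minimized at equality, so the network has a lift of size $r$.

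The Legendre transform of the network, which is the generator in [20], also has a lift of size $r$. Indeed, the relaxed constraints are strictly feasible. Fenchel duality replaces each planar set by the three-dimensional epigraph of its support function.

**Example 2.2 (Conic layers).** Maxima, Euclidean norms, convex quadratics, sums of leading eigenvalues and nuclear norms have lifts of polynomial size [5]. So do value functions of conic programs of polynomial size over the cones listed in the introduction. SOS-convex polynomials of degree $k$ have lifts of size $d^{O(k)}$ [17]. Sizes add under sums, infimal convolutions and monotone compositions.

### 2.1 A Sparse Non-Log-Concave Target

We use Gallager's theorem on the minimum distance of low-density parity-check codes [12, Chapter 2], in the following form. For each integer $D\ge4$ there is $c_D>0$ such that, for all large $m$ divisible by $D$ and $n=3m/D$, there are triples $T_1,\dots,T_m\subseteq\{1,\dots,n\}$ with these properties:

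- Every index lies in exactly $D$ triples.
- Every nonempty family of at most $K=\lfloor c_Dm\rfloor$ triples covers some index an odd number of times.

Define $\boldsymbol\chi:\mathbb R^n\to\mathbb R^m$ by $\boldsymbol\chi_j(w)=\prod_{i\in T_j}w_i$. By the second property, if $W$ is uniform on $\{\pm1\}^n$, then $\boldsymbol\chi(W)$ is a $K$-wise copy of the uniform measure on $\{\pm1\}^m$.

Fix $\delta\in(0,1)$ and set
$$a=\sqrt\delta/36,\qquad D=\lceil3/a^4\rceil,\qquad R=8/a^4,\qquad \sigma=a^2,\qquad d=n+m .$$
In particular $n\le a^4d$. With $\nu=N(0,I_d)$, our target is
$$\mu=\boldsymbol\tau\#\nu,\qquad \boldsymbol\tau(z,z')=\big(z,\ \boldsymbol\chi(\tanh Rz)+\sigma z'\big),\qquad (z,z')\in\mathbb R^n\times\mathbb R^m, \tag{2.1}$$
where $\tanh$ acts coordinatewise. Its density is $e^{-f}$, with
$$f(x,x')=\frac{|x|^2}{2}+\frac1{2\sigma^2}\sum_{j=1}^m\Big(x'_j-\prod_{i\in T_j}\tanh Rx_i\Big)^2+\text{const}.$$

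**Proposition 2.1.** *The following hold, with $L$ depending only on $\delta$.*

*(i) The measure $\mu$ is a Markov random field of degree at most $3D$, with a smooth positive density. It is centered, and its covariance lies between $(1-\delta)I$ and $(1+\delta)I$.*

*(ii) Both $\boldsymbol\tau$ and $\boldsymbol\tau^{-1}$ are $L$-Lipschitz and take $O(d)$ operations. Hence $\mu$ satisfies the log-Sobolev and Talagrand inequalities with dimension-free constants.*

*(iii) With high probability, the triples can be recovered in polynomial time from $O_\delta(\log d)$ samples of $\mu$.*

The proof is in Appendix A. This target is therefore easy both to sample and to learn, which are the two goals set in [9]. Local pseudorandom maps were used for a different obstruction, concerning adversarial training, in [8].

## 3 Sums of Squares after Smoothing

A semidefinite lift assigns a positive semidefinite matrix to each input. In this section we approximate such assignments by polynomials of low degree that are positive semidefinite everywhere. For $q:\{\pm1\}^N\to\mathbb S^r$, we call $\mathsf m(q)=\mathbb E\operatorname{tr}q$ its *mass*.

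### 3.1 A One-Sided Peeling Lemma

**Lemma 3.1.** *Let $0\preceq q\preceq I$ have positive mass. Let $h>0$, let $J\ge\max\{1,\log(r/\mathsf m(q))\}$, and put $t=h/J$. Then there are $s\in(0,h)$ and matrix functions $S,q'$, both between $0$ and $I$, such that*
$$P_{s+t}\,q=(P_tS)^2+q',\qquad \mathsf m(q')\le\tfrac12\mathsf m(q).$$

*Proof.* Every $q(x)$ vanishes on the kernel of $\mathbb Eq$. We restrict to the orthogonal complement, which only lowers $r$. Then $q_s=P_sq$ is positive definite everywhere for $s>0$.

Let $H(s)=\mathbb E\operatorname{tr}(q_s\log q_s)$. The eigenvalues of $q_s$ lie in $[0,1]$ and have average $\mathsf m(q)/r$. Jensen's inequality therefore gives
$$-J\,\mathsf m(q)\le H(s)\le0. \tag{3.1}$$

Let $A,B\succ0$ have orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,v_j)$. The scalar inequality $(\alpha-\beta)(\log\alpha-\log\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$ yields
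$$\operatorname{tr}\big[(A-B)(\log A-\log B)\big]=\sum_{i,j}\langle u_i,v_j\rangle^2(\alpha_i-\beta_j)(\log\alpha_i-\log\beta_j)\ge4|\sqrt A-\sqrt B|^2 .$$
We obtain the usual entropy dissipation bound
$$-H'(s)=\sum_i\mathbb E\operatorname{tr}\big[\partial_iq_s\,\partial_i\log q_s\big]\ge4\sum_i\|\partial_i\sqrt{q_s}\|_2^2 .$$
By (3.1) and the mean value theorem, there is $s\in(0,h)$ for which $S=\sqrt{q_s}$ satisfies
$$\sum_i\|\partial_iS\|_2^2\le\frac{J\,\mathsf m(q)}{4h}.$$

Define $q'=P_t(S^2)-(P_tS)^2$. Then
$$q'(x)=\mathbb E_\omega\big(S(x\odot\omega)-P_tS(x)\big)^2\succeq0,$$
and also $q'\preceq P_t(S^2)\preceq I$. If $S_j$ is the part of $S$ of degree $j$, then
$$\mathsf m(q')=\sum_j(1-e^{-2tj})\|S_j\|_2^2\le2t\sum_i\|\partial_iS\|_2^2\le\tfrac12\mathsf m(q).\qquad\square$$

### 3.2 Approximation with Polylogarithmic Degree

To replace $(P_tS)^2$ by the square of a polynomial with small $L^2$ error, we need to approximate $P_tS$ in $L^4$. The next lemma is the dual form of a known heat-smoothing estimate on tail spaces; see Mendel and Naor [25] and Eskenazis and Ivanisvili [10]. We include a proof for completeness.

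**Lemma 3.2.** *For every $u:\{\pm1\}^N\to\mathbb R$, $t\in(0,1]$ and integer $k\ge1$, there is a polynomial $\phi$ of degree at most $k$ with*
$$\|P_tu-\phi\|_4\le e^{-kt^{3/2}/8}\|u\|_4 .$$

Combining the two lemmas gives our main technical result. The proofs are in Appendix B.

**Theorem 3.1.** *Let $q:\{\pm1\}^N\to\mathbb S^r$ satisfy $0\preceq q\preceq I$, and let $\theta,\zeta\in(0,1)$. Then there is a finite sum $\Sigma$ of squares of symmetric matrix polynomials of degree at most*
$$k\le C\,\theta^{-3/2}\log^4(2r/\zeta)$$
*such that $\|P_\theta q-\Sigma\|_2\le\zeta$. The constant $C$ is universal.*

**Remark 3.1.** The idea of using matrix entropy to obtain squares of low degree comes from [22]. There, the degree grows polynomially in the inverse accuracy. Our applications need accuracy $r^{-O(1)}$, so the logarithmic dependence on $\zeta$ is essential. Repeatedly removing a structured nonnegative piece is familiar in the scalar setting [13, 21]. Lemma 3.1 provides a way to remove such a piece from a matrix function.

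## 4 Convex Order under Limited Independence

We now compare a product measure with its $K$-wise copies. The two can be far apart in $W_2$. Nevertheless, a convex function with a small lift cannot be robustly larger on the copy.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $Y$ be standard Gaussian in $\mathbb R^d$ or uniform on $\{\pm1\}^d$. Suppose that $\psi$ has a lift of size $r$ and that $\psi(Y)$ is integrable. Let $X$ be a $K$-wise copy of the law of $Y$, where $K\ge C_\varepsilon\log^4(2r)$. Then $X$ can be coupled with a random vector $X'$ such that*
$$\|X'-X\|_2\le\varepsilon\sqrt d\qquad\text{and}\qquad\mathbb E\psi(X')\le\mathbb E\psi(Y)+\varepsilon .$$

The proof is in Appendix C, and its plan is short. We regard a near-optimal solution of the program as a function of $Y$. We smooth this function, keep its part of low degree, and evaluate that polynomial at $X$. Limited independence preserves the mean of the objective. Theorem 3.1 shows that it also nearly preserves feasibility.

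**Remark 4.1.** Pseudorandomness results are known for polytopes with few facets [27] and for positive spectrahedra [3]. The benefit of adding noise to limited independence was studied in [16]. Theorem 4.1 allows arbitrary semidefinite constraints and arbitrary auxiliary variables. In return, its conclusion is one-sided and allows a perturbation of $X$.

## 5 Applications

The proofs for this section are in Appendix D.

### 5.1 Generative Modeling

Fix $\delta\in(0,1)$ and the target (2.1). We first describe a test that every successful convex generator passes.

Let $W$ be uniform on $\{\pm1\}^n$. Form $B\in\{\pm1\}^d$ from $n$ fresh uniform signs, followed by the string $\boldsymbol\chi(W)$ with each sign flipped independently with probability $1/4$. With $G,G'$ independent standard Gaussian vectors, put
$$X=\sqrt{1-a^2}\,G+a\,(|G'_i|B_i)_{i\le d}. \tag{5.1}$$
Then $X$ is a $K$-wise copy of $\nu$.

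**Lemma 5.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be any convex function with $W_2^2(\nabla\psi\#\nu,\mu)<(1-\delta)d$, and let $Y\sim\nu$. Then $\psi(Y)$ is integrable, and every $X'$ with $\|X'-X\|_2\le a^2\sqrt d$ satisfies*
$$\mathbb E\psi(X')\ge\mathbb E\psi(Y)+\tfrac14a^2\delta\,d .$$

Comparing this with Theorem 4.1 gives the main result.

**Theorem 5.1.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all large $d$ divisible by $D+3$. Let $\mu$ be the target (2.1). If $\psi:\mathbb R^d\to\mathbb R$ has a lift of size at most $\exp(c_\delta d^{1/4})$, then*
$$W_2^2(\nabla\psi\#\nu,\mu)\ge(1-\delta)d\qquad\text{and}\qquad KL(\nabla\psi\#\nu\,|\,\mu)\ge c_\delta d .$$

The theorem concerns representation, so more data or longer training cannot overcome it. It also implies $\mathbb E|\nabla\psi(Y)-\nabla\psi_\star(Y)|^2\ge(1-\delta)d$, where $\nabla\psi_\star$ is the Brenier map from $\nu$ to $\mu$.

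**Remark 5.1 (The Monge–Ampère iteration).** Theorem 5.1 does not contradict the regret bounds of [9], which count steps. It shows that no convex iterate with KL error below $c_\delta d$ has a small lift. Distilling an iterate into any model of the stated size from Examples 2.1 and 2.2 leaves an error of at least $c_\delta d$.

The networks used in [9] are unconstrained and need not have small lifts, so the unconditional bound does not limit their size. Lemma 5.1 still applies whenever they are globally convex, and it gives conditional evidence of hardness. If $B$ in (5.1) is replaced by a uniform string, then $X$ becomes exactly Gaussian. Suppose a successful convex $\psi$ can be evaluated efficiently and satisfies $|\psi(y)|\le(d+|y|)^{O(1)}$. Then its value distinguishes noisy parities $\boldsymbol\chi(W)$ from uniform strings with inverse-polynomial advantage. This is the sparse noisy parity problem for the triples $T_j$, which is believed to be hard for expanding instances; see Alekhnovich [1].

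### 5.2 Semidefinite Relaxations of Constraint Satisfaction

A vector $y\in\{\pm1\}^m$ defines the Max-3XOR instance with equations $\prod_{i\in T_j}w_i=y_j$. An assignment $w$ satisfies a fraction $\frac12+\frac1{2m}\langle y,\boldsymbol\chi(w)\rangle$ of them.

Suppose a semidefinite relaxation certifies the upper bound $v(y)$ on $\max_w\langle y,\boldsymbol\chi(w)\rangle$. By the standard factorization theorem [14, 22], there are positive semidefinite matrices, of essentially the size of the relaxation, such that
$$v(y)-\langle y,\boldsymbol\chi(w)\rangle=\operatorname{tr}\big(Q(y)Q'(w)\big)\qquad\text{for all }y\in\{\pm1\}^m,\ w\in\{\pm1\}^n. \tag{5.2}$$

**Theorem 5.2.** *Fix $\varepsilon\in(0,1)$ and $D\ge5/\varepsilon^2$, and take triples as in Section 2.1. There is $c>0$ such that the following holds for large $n$. If (5.2) holds with positive semidefinite matrices of size at most $\exp(cn^{1/4})$, then for $Y$ uniform on $\{\pm1\}^m$,*
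$$\mathbb E\,v(Y)\ge(1-\varepsilon)m,\qquad\text{whereas}\qquad\mathbb E\max_w\langle Y,\boldsymbol\chi(w)\rangle\le\varepsilon m .$$

On average, then, the relaxation reports that almost all equations are satisfiable, although only about half are.

**Remark 5.2.** For the sum-of-squares hierarchy, such gaps are due to Grigoriev [15] and Schoenebeck [28]. Bounds of the form $\exp(n^{c})$ for general linear programs were proved in [21], and for random instances in [7]. For general semidefinite programs, the best earlier bound of this kind that we know is $n^{\Omega(\log n/\log\log n)}$ [22].

## Discussion and Future work

A sparse dependence graph, dimension-free functional inequalities and a small exact generator do not guarantee a convex potential with a small lift. Three questions remain open here.

1. **The exponent.** The potential $\max_{w\in\{\pm1\}^n}\langle y,(0,\boldsymbol\chi(w))\rangle$ has a lift of size $2^n$. By symmetry, its gradient generates the law of $(0,\boldsymbol\chi(W))$, which is close to $\mu$ by (A.1) below. The correct power of $d$ in Theorem 5.1 therefore lies between $1/4$ and $1$.

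2. **Log-concave targets.** Our argument uses the fact that $\mu$ is close in $W_2$ to a distribution of low entropy. It gives no lower bound for well-conditioned log-concave targets.

3. **Relaxed convexity.** Lemma 5.1 uses convexity between typical and very atypical inputs. It leaves room for methods that require convexity only near typical inputs. It also leaves room for compositions of Brenier maps, as in the restarted scheme proposed in [9].

## References

[1] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[2] B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

[3] S. Arunachalam and P. Yao. Positive spectrahedra: invariance principles and pseudorandom generators. arXiv:2101.08141, 2021.

[4] S. Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.

[5] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

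[6] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44:375–417, 1991.

[7] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. *SODA*, 2020.

[8] S. Chen, J. Li, Y. Li, and R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. *ICLR*, 2022.

[9] N. Deb and T. Liang. No-regret generative modeling via parabolic Monge–Ampère PDE. arXiv:2504.09279, 2025.

[10] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields*, 178, 2020.

[11] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

[12] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[13] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45, 2016.

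[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[15] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 2001.

[16] E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 47, 2018.

[17] J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.*, 122, 2010.

[18] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[19] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[20] C.-W. Huang, R. T. Q. Chen, C. Tsirigotis, and A. Courville. Convex potential flows. *ICLR*, 2021.

[21] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.

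[22] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[23] K. Liu, J. Hu, and W. Peng. SOC-ICNN: from polyhedral to conic geometry for learning convex surrogate functions. arXiv:2604.22355, 2026.

[24] A. Makkuva, A. Taghvaei, S. Oh, and J. Lee. Optimal transport mapping via input convex neural networks. *ICML*, 2020.

[25] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 119, 2014.

[26] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[27] R. O'Donnell, R. A. Servedio, and L.-Y. Tan. Fooling polytopes. arXiv:1808.04035, 2018.

[28] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

[29] D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

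[30] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

## Appendix

Appendices A–D contain the proofs for Sections 2–5, in that order.

### A Proofs for Section 2

*Proof of Proposition 2.1.* Let $V=\boldsymbol\tau(Z,Z')$ with $(Z,Z')\sim\nu$. Put $W=\operatorname{sign}Z$ and $V_0=(0,\boldsymbol\chi(W))$. Since $1-\tanh s\le2e^{-2s}$ for $s\ge0$,
$$\mathbb E|\boldsymbol\chi_j(\tanh RZ)-\boldsymbol\chi_j(W)|^2\le36\,\mathbb Ee^{-4R|Z_1|}\le8/R=a^4 .$$
Each of the last $m$ coordinates of $V$ is therefore within $\sqrt2a^2$ of a sign in $L^2$, and
$$\|V-V_0\|_2^2\le n+2a^4m\le3a^4d. \tag{A.1}$$

(i) The degree bound can be read from $f$. The triples are distinct and $\tanh$ is odd, so the coordinates of $V$ are centered and uncorrelated. The estimate above bounds their variances.

(ii) The Jacobian of $z\mapsto\boldsymbol\chi(\tanh Rz)$ has entries bounded by $R$, with at most three nonzero entries per row and $D$ per column. Its operator norm is thus at most $R\sqrt{3D}$. This bounds the Lipschitz constants of $\boldsymbol\tau$ and of
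$$\boldsymbol\tau^{-1}(x,x')=\big(x,\ (x'-\boldsymbol\chi(\tanh Rx))/\sigma\big).$$
The Gaussian log-Sobolev inequality and Talagrand's inequality $W_2^2(\cdot,\nu)\le2KL(\cdot|\nu)$ [30] pass to Lipschitz images. In particular,
$$W_2^2(\cdot,\mu)\le2L^2KL(\cdot\,|\,\mu). \tag{A.2}$$

(iii) For a triple $T$, the expectation of $V_{n+j}\prod_{i\in T}\operatorname{sign}V_i$ is at least $1/2$ if $T=T_j$, and is zero otherwise. These variables are uniformly sub-Gaussian. Apply a union bound over the at most $mn^3$ pairs $(j,T)$. $\square$

### B Proofs for Section 3

*Proof of Lemma 3.2.* Define $P_s$ for complex $s$ by the multipliers $e^{-sj}$. We first show that it contracts $L^4$ when $|\arg s|\le\pi/3$.

For $\alpha,\beta\in\mathbb C$, put $h=\alpha-\beta$ and $z_\lambda=\beta+\lambda h$. Then
$$h\,\overline{(|\alpha|^2\alpha-|\beta|^2\beta)}=\int_0^1\big(2|z_\lambda|^2|h|^2+\bar z_\lambda^2h^2\big)\,d\lambda .$$
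The integrand is a nonnegative multiple of $2+e^{i\varphi}$ for some real $\varphi$. Hence the integral lies in the cone $|\arg|\le\pi/6$. Writing $s=\rho e^{i\vartheta}$ with $|\vartheta|\le\pi/3$, and $u_s=P_su$, we get
$$\frac{d}{d\rho}\mathbb E|u_s|^4=-4\operatorname{Re}\Big(e^{i\vartheta}\sum_j\mathbb E\big[\partial_ju_s\ \overline{\partial_j(|u_s|^2u_s)}\big]\Big)\le0 .$$

Now normalize $\|u\|_4=1$. Let $g$ be orthogonal to all polynomials of degree at most $k$, with $\|g\|_{4/3}\le1$. The entire function $F(s)=\mathbb E[g\,P_su]$ is bounded by $1$ on the sector $|\arg s|\le\pi/3$.

The hypercontractive inequality $\|P_1g\|_2\le\|g\|_{1+e^{-2}}$ [26, Chapter 9] gives $\|P_1g\|_2\le1$. For $\operatorname{Re}s\ge2$, it follows that
$$|F(s)|\le\|P_sg\|_2\le e^{-k}.$$

Consider $F(s)\exp(ks^{3/2}/8)$ on the part of the sector where $|s|\le4$. On the two rays, $s^{3/2}$ is purely imaginary. On the arc, $\operatorname{Re}s\ge2$ and $|s^{3/2}|=8$. The modulus is therefore at most $1$ on the boundary, and the maximum principle gives $|F(t)|\le e^{-kt^{3/2}/8}$.

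By duality, the supremum of $|F(t)|$ over all such $g$ is the $L^4$ distance from $P_tu$ to the polynomials of degree at most $k$. $\square$

*Proof of Theorem 3.1.* Set
$$J=\lceil\log_2(4r/\zeta^2)\rceil,\qquad h=\frac{\theta}{2J},\qquad t=\frac{\theta}{2J^2}.$$
Start from $q_0=q$. While $\mathsf m(q_j)>\zeta^2/4$, Lemma 3.1 applies and gives
$$P_{s_j+t}\,q_j=(P_tS_j)^2+q_{j+1}.$$
The mass is initially at most $r$ and at least halves in each round. The process thus stops after some $j_*\le J$ rounds, having used total time at most $2hJ=\theta$. By the semigroup property, there are times $t_j,t_*\ge0$ with
$$P_\theta q=\sum_{j<j_*}P_{t_j}\big[(P_tS_j)^2\big]+P_{t_*}q_{j_*}.$$
Since $0\preceq q_{j_*}\preceq I$, the last term has $L^2$ norm at most $\mathsf m(q_{j_*})^{1/2}\le\zeta/2$.

Let $k=\lceil8t^{-3/2}\log(6Jr/\zeta)\rceil$, which obeys the stated bound. The entries of $S_j$ are bounded by $1$. Applying Lemma 3.2 to each entry on or above the diagonal gives a symmetric matrix polynomial $\Phi_j$ of degree at most $k$ such that $E_j=\Phi_j-P_tS_j$ satisfies $\|E_j\|_4\le\zeta/(6J)$. Since $P_tS_j$ has operator norm at most $1$,
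$$\|\Phi_j^2-(P_tS_j)^2\|_2\le2\|E_j\|_2+\|E_j\|_4^2\le\frac{\zeta}{2J}.$$
Thus $\Sigma=\sum_{j<j_*}P_{t_j}(\Phi_j^2)$ is within $\zeta$ of $P_\theta q$. Each $P_{t_j}(\Phi_j^2)$ is an average of the squares $\Phi_j(x\odot\omega)^2$, so $\Sigma$ has the required form. $\square$

### C Proofs for Section 4

*Proof of Theorem 4.1.* Put $\eta=\varepsilon/9$, and let $\pi(y,z)=y$.

**Step 1: passing to the cube.** In the Gaussian case, split $\mathbb R$ into $2^b$ intervals of equal Gaussian mass, labeled by strings of $b$ signs. Choose $b=b(\varepsilon)$ so that $2^{-b}\le\eta^4$, and so that replacing a standard Gaussian by its conditional mean on its interval changes it by at most $\eta$ in $L^2$. In the case of signs, label each coordinate by itself and $b-1$ fresh uniform signs.

In both cases the label of $Y$ is uniform on $\{\pm1\}^N$, with $N=bd$. The label $\xi$ of $X$ is a $K$-wise copy of this uniform measure. Let $\bar y(x)$ be the conditional mean of $Y$ given the label $x$. Then $\bar y$ is centered, has degree at most $b$, and satisfies
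$$\|\bar y\|_2\le\sqrt d,\qquad \|\bar y\|_4\le2\sqrt d,\qquad \|\bar y(\xi)-X\|_2\le\eta\sqrt d .$$
We also have $\|X\|_4\le2\sqrt d$.

For each $x$, choose $U_0(x)\in\mathcal S$ with $\pi U_0(x)=\bar y(x)$ and $\ell(U_0(x))\le\psi(\bar y(x))+\varepsilon$. Let $\bar u=\mathbb EU_0$. By Jensen's inequality,
$$\ell(\bar u)\le\mathbb E\psi(Y)+\varepsilon,\qquad\pi\bar u=0. \tag{C.1}$$

Let $\mathcal L_0\subseteq\mathcal L$ be the affine hull of the values of $U_0$. Every $A(U_0(x))$ vanishes on the kernel of $A(\bar u)$, and hence so does $A(u)$ for all $u\in\mathcal L_0$. After removing this kernel and applying a congruence, we may assume that $A(\bar u)=I$.

**Step 2: truncation.** Let $\mathcal E_v$ be the space of functions on $\mathcal L_0$ that are affine functions of $B_v$. Give it the norm $\|g\|=\mathbb E|g(U_0)|$. Its dimension is at most $4$. By Auerbach's lemma, it has a basis $(e_{v,i})$ of unit vectors in which the coefficients of each $g$ are bounded in absolute value by $\|g\|$. The convex function
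$$\Gamma(u)=\operatorname{tr}A(u)+\sum_{v,i}|e_{v,i}(u)|$$
satisfies $\Gamma(U_0)\ge0$ and $\mathbb E\Gamma(U_0)\le5r$.

Let $\Omega$ consist of $2^{N-b}$ points of the cube at which $\Gamma(U_0)$ is largest. Define $U=U_0$ outside $\Omega$, and $U=\mathbb E[U_0\mid\Omega]$ on $\Omega$. Then $\mathbb EU=\bar u$, and $\Gamma(U)\le M:=5r2^b$ everywhere. By Hölder's inequality,
$$\|\pi U-\bar y\|_2\le\|\bar y\mathbf 1_\Omega\|_2\le2\eta\sqrt d. \tag{C.2}$$

**Step 3: reduction to one matrix inequality.** The set
$$\mathcal Q_v=\{g\in\mathcal E_v:\ g(U_0)\ge0\text{ everywhere},\ g(\bar u)=1\}$$
lies in the unit sphere of $\mathcal E_v$. Choose in it a net of mesh $\eta/(12M)$ with at most $(36M/\eta)^4$ elements. Enlarge $A$ to an affine map $\tilde A$ by appending, as diagonal entries, all the net functions and all the functions
$$1\pm\frac{e_{v,i}-e_{v,i}(\bar u)}{2M}.$$
The new matrix has size $\tilde r=O_\varepsilon(r^5)$. It satisfies $\tilde A(\bar u)=I$ and $0\preceq\tilde A(U)\preceq MI$. We claim that
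$$u\in\mathcal L_0\ \text{ and }\ \tilde A(u)\succeq\eta I\quad\Longrightarrow\quad u\in\mathcal S. \tag{C.3}$$

Indeed, such a point has $A(u)\succeq0$ and $|e_{v,i}(u)|\le3M$, and every net function is at least $\eta$ there. Hence every $g\in\mathcal Q_v$ satisfies
$$g(u)\ge\eta-4\cdot3M\cdot\frac{\eta}{12M}=0 .$$
A function in $\mathcal E_v$ with $g(U_0)\ge0$ and $g(\bar u)=0$ vanishes on $\mathcal L_0$. So no affine function strictly separates $B_v(u)$ from the finitely many points $B_v(U_0(x))$. Thus $B_v(u)$ lies in their convex hull, which is contained in $\mathcal C_v$. This proves (C.3).

**Step 4: transfer to $\xi$.** Set $\theta=\eta/b$ and $\zeta=\eta^3/(M\sqrt{\tilde r})$. Apply Theorem 3.1 to $\tilde A(U)/M$ with accuracy $\zeta/M$. We obtain a polynomial $\Sigma$ of degree at most $2k$, positive semidefinite at every point of the cube, with
$$\|P_\theta\tilde A(U)-\Sigma\|_2\le\zeta,\qquad b\le k=O_\varepsilon(\log^4(2r)).$$
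Choose $C_\varepsilon$ so that $K\ge4k$. Then polynomials of degree at most $2k$ have the same mean and $L^2$ norm under $\xi$ as under the uniform measure.

Let $\Delta$ be the part of $P_\theta U$ of degrees $1,\dots,2k$. Its coefficients are linear combinations of values of $U$ with weights summing to zero, so $\bar u+\Delta$ takes values in $\mathcal L_0$. The matrix $\tilde A(\bar u+\Delta)$ is the orthogonal projection of $P_\theta\tilde A(U)$ onto degrees at most $2k$. This projection fixes $\Sigma$, and so
$$\|\tilde A(\bar u+\Delta(\xi))-\Sigma(\xi)\|_2\le\zeta .$$
By Markov's inequality, the event $\mathcal G=\{\tilde A(\bar u+\Delta(\xi))\succeq-\eta I\}$ satisfies
$$\mathbb P(\mathcal G^c)\le\zeta^2/\eta^2\le\eta^4 .$$

**Step 5: restoring feasibility.** Since $\mathbb E\Delta(\xi)=0$, the random vector
$$\Delta'=\mathbf 1_{\mathcal G}\Delta(\xi)+\mathbb E[\mathbf 1_{\mathcal G^c}\Delta(\xi)]$$
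is the centered version of $\mathbf 1_{\mathcal G}\Delta(\xi)$. Let $A^\circ$ be the linear part of $\tilde A$. We have
$$\|A^\circ\Delta(\xi)\|_2\le\|\tilde A(U)\|_2\le M\sqrt{\tilde r}.$$
The Cauchy–Schwarz inequality gives
$$|\mathbb E[\mathbf 1_{\mathcal G^c}A^\circ\Delta(\xi)]|\le M\sqrt{\tilde r}\,\zeta/\eta\le\eta .$$
It follows that $A^\circ\Delta'\succeq-(1+2\eta)I$ always.

Put $U'=\bar u+(1-3\eta)\Delta'\in\mathcal L_0$. Then $\tilde A(U')\succeq\eta I$, so $U'\in\mathcal S$ by (C.3). For $X'=\pi U'$, (C.1) gives
$$\mathbb E\psi(X')\le\mathbb E\ell(U')=\ell(\bar u)\le\mathbb E\psi(Y)+\varepsilon .$$

**Step 6: the displacement.** Since $\bar y$ has degree at most $b$, we have $\|P_\theta\bar y-\bar y\|_2\le\eta\sqrt d$. Together with (C.2), this gives $\|\pi\Delta-\bar y\|_2\le3\eta\sqrt d$, and the same bound holds under $\xi$. Hence
$$\|\mathbf 1_{\mathcal G}\pi\Delta(\xi)-X\|_2\le\|\pi\Delta(\xi)-X\|_2+\|\mathbf 1_{\mathcal G^c}X\|_2\le4\eta\sqrt d+2\eta\sqrt d .$$
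Centering does not increase this norm, and $\mathbb EX=0$, so $\|\pi\Delta'-X\|_2\le6\eta\sqrt d$. The factor $1-3\eta$ adds at most $3\eta\sqrt d$. Therefore $\|X'-X\|_2\le9\eta\sqrt d=\varepsilon\sqrt d$. $\square$

### D Proofs for Section 5

*Proof of Lemma 5.1.* Write $F=\nabla\psi(Y)$. The hypothesis implies $F\in L^2$, so $\psi(Y)$ is integrable by the Gaussian Poincaré inequality.

By (A.1) and the triangle inequality for $W_2$, we can couple $Y$ with a uniform $W$ so that $V_0=(0,\boldsymbol\chi(W))$ satisfies
$$\|F-V_0\|_2^2\le(\sqrt{1-\delta}+\sqrt3a^2)^2d\le(1-\delta+4a^2)d .$$
Since $|V_0|^2=m\ge(1-a^4)d$, expanding the square gives
$$2\,\mathbb E\langle F,V_0\rangle\ge\|F\|_2^2+\delta d/4 .$$
The arithmetic–geometric mean and Cauchy–Schwarz inequalities now yield
$$\mathbb E\langle F,V_0\rangle\ge\tfrac12\sqrt{\delta d}\,\|F\|_2=18a\sqrt d\,\|F\|_2,\qquad\|F\|_2\ge\delta\sqrt d/8. \tag{D.1}$$

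Given $W=w$, the law of $Y$ has density at most $2^n$ with respect to $\nu$. By Talagrand's inequality, its squared distance to $\nu$ is at most $2n\log2$. Coupling optimally for each $w$, we obtain a standard Gaussian $G$, independent of $W$, with
$$\|G-Y\|_2\le\sqrt{2n}\le\sqrt2a^2\sqrt d .$$
In particular, $\|\sqrt{1-a^2}\,G-Y\|_2\le3a^2\sqrt d$.

Construct $X$ in (5.1) from this $G$ and $W$, taking the remaining randomness independent of $(Y,G,W)$. Then $X$ has the required law, and
$$\mathbb E[X\mid Y,G,W]=\sqrt{1-a^2}\,G+\frac a{\sqrt{2\pi}}V_0 .$$
Using (D.1) and $\sqrt{2\pi}<3$, we get
$$\mathbb E\langle F,X-Y\rangle\ge(6a^2-3a^2)\sqrt d\,\|F\|_2 .$$
Finally, glue the given coupling of $X'$ and $X$ to this probability space. By convexity and (D.1),
$$\mathbb E\psi(X')-\mathbb E\psi(Y)\ge\mathbb E\langle F,X'-Y\rangle\ge2a^2\sqrt d\,\|F\|_2\ge\tfrac14a^2\delta d.\qquad\square$$

*Proof of Theorem 5.1.* The vector $X$ in (5.1) is a $K$-wise copy of $\nu$, with $K=\lfloor c_Dm\rfloor=\Omega_\delta(d)$. Take $\varepsilon=a^2$. If $c_\delta$ is small and $d$ is large, then $r\le\exp(c_\delta d^{1/4})$ implies $K\ge C_\varepsilon\log^4(2r)$.

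Suppose that $W_2^2(\nabla\psi\#\nu,\mu)<(1-\delta)d$. Lemma 5.1 and Theorem 4.1 then give $a^2\delta d/4\le a^2$, which is false for $d>4/\delta$. This proves the first bound. The second follows from (A.2), after decreasing $c_\delta$. $\square$

*Proof of Theorem 5.2.* Let $r$ be the size of the matrices in (5.2). For $y\in\mathbb R^m$, define
$$\psi(y)=\inf\big\{z:\ \text{there is }Q\succeq0\text{ with }z-\langle y,\boldsymbol\chi(w)\rangle=\operatorname{tr}(QQ'(w))\text{ for all }w\big\}.$$
This is a lift of size $r$. It satisfies $\psi(y)\ge\max_w\langle y,\boldsymbol\chi(w)\rangle$ everywhere, and $\psi\le v$ on $\{\pm1\}^m$.

For small $c$ and large $n$, Theorem 4.1 applies to $X=\boldsymbol\chi(W)$ with accuracy $\varepsilon/2$. It gives
$$\mathbb Ev(Y)\ge\mathbb E\psi(X')-\frac\varepsilon2\ge\mathbb E\langle X',X\rangle-\frac\varepsilon2\ge m-\frac{\varepsilon m}2-\frac\varepsilon2\ge(1-\varepsilon)m .$$
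For the second claim, each of the $2^n$ variables $\langle Y,\boldsymbol\chi(w)\rangle$ is centered and sub-Gaussian with variance proxy $m$. Their expected maximum is at most $\sqrt{2mn\log2}\le m\sqrt{5/D}\le\varepsilon m$. $\square$
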